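# ON MULTIPLICATIVE SCHWARZ SMOOTHERS AND COMPATIBLE RELAXATION FOR H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplicative Schwarz smoothers with exact subdomain solves for a symmetric positive definite H-matrix $A$. We prove that the symmetrized smoother is within a factor of two of $A$ plus a nonnegative diagonal matrix, whatever the number, order, and overlap of the subdomains. The factor two is sharp. It follows that, for coarse grids that are subsets of the fine grid, multiplicative compatible relaxation determines the coarse-grid measure of Falgout and Vassilevski up to an additive error of one. We also show, for the same matrices, that the two smoother constants of their theory are bounded by absolute constants, and that extra relaxation steps can at most double the two-grid constant of any coarse space.

**Key words.** algebraic multigrid, compatible relaxation, multiplicative Schwarz, H-matrix, products of projections

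**1. Introduction.** Falgout and Vassilevski [9] extended the theory of algebraic multigrid (AMG) from pointwise relaxation to a general smoother $M$. In their framework the smoother enters through its symmetrization $\widetilde M$, and a coarse grid is judged by a measure $\mu^\star$. They bounded $\mu^\star$ in terms of the convergence rate of Brandt's *compatible relaxation* [6], which has since been developed into a tool for coarsening [14, 8, 7].

Overlapping multiplicative smoothers fit this theory poorly. The basic bound [9, Theorem 5.1] concerns an iteration that needs $M$ explicitly, and it contains two smoother constants, $\omega$ and $\Delta$. The bound for subspace correction [9, Theorem 5.3] is for additive methods, and the overlapping multiplicative case is left open there. The bound for habituated compatible relaxation [9, (5.19)] contains a third constant, $\gamma$, which degenerates already for line relaxation.

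The usual remedy is to compare the multiplicative method with the additive one [10, 17]. The resulting constants grow with the number of interacting subdomains. For M-matrices there is also an algebraic theory based on entrywise inequalities [3]. It controls weighted maximum norms and spectral radii, whereas two-grid theory needs inequalities between quadratic forms.

In this paper we ask which matrices $\widetilde M$ can arise from multiplicative relaxation. We assume that $A$ is a symmetric positive definite (SPD) H-matrix, a class containing all SPD M-matrices and all diagonally dominant SPD matrices. The subdomains are arbitrary sets of unknowns, they may repeat, and the subdomain solves are exact. We show that there is always a diagonal matrix $Y\ge 0$ with

$$\tfrac12(A+Y)\preceq \widetilde M\preceq A+Y .$$

For one sweep of point or block Gauss–Seidel on an M-matrix this is elementary, because $\widetilde M-A$ is an explicit nonnegative matrix. Our result is that overlap and repetition cost nothing.

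The same $Y$ describes compatible relaxation for every splitting into C-points and F-points. If $\rho_{cr}$ is the energy norm of the sweep with the C-points removed from all subdomains, then

$$\Big|\,\mu^\star-\frac1{1-\rho_{cr}^2}\,\Big|\le 1 .$$

We also obtain $\omega\le 17/11$ and $\Delta\le4$. The first of these bounds is equivalent to the inequality

$$\|\mathbf e-E\mathbf e\|_A^2\le \tfrac{17}{5}\big(\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2\big)$$

for the error propagator $E$ of the sweep. For a product of $J$ arbitrary orthogonal projections, such an inequality holds with constant $J$. This goes back to Halperin [11]; see [2] for related estimates, which also depend on $J$. No uniform constant is possible in that generality, since an infinite product formed from three projections in a Hilbert space can diverge in norm [12].

Section 2 sets up the notation, and Section 3 proves the equivalence with a diagonal shift. Sections 4, 5, and 6 apply it to compatible relaxation, to the constants $\omega$ and $\Delta$, and to the comparison of smoothers. Section 7 treats line relaxation, sharpness, and the failure of the equivalence for general SPD matrices.

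**2. Multiplicative Smoothers and Their Measures.** The symbols $\le$ and $|\cdot|$ are meant entrywise, and $X\preceq Z$ means that $Z-X$ is positive semidefinite. We write $\|\mathbf v\|_X^2=\langle X\mathbf v,\mathbf v\rangle$ and $\sigma(X)=\frac12(X+X^T)$, and $\rho(X)$ denotes the spectral radius.

Let $A=(a_{ij})$ be SPD and indexed by $\Omega=\{1,\dots,n\}$. Its *comparison matrix* $\hat A$ has diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\hat A$ is positive semidefinite, and an *M-matrix* if $A=\hat A$. Standard facts about M-matrices and nonnegative matrices are taken from [4].

A *schedule* is a sequence $\Omega_1,\dots,\Omega_J$ of subsets of $\Omega$ whose union is $\Omega$. Let $G_i$ be the inverse of the principal submatrix of $A$ on $\Omega_i$, padded with zeros ($G_i=0$ if $\Omega_i$ is empty). A sweep for $A\mathbf u=\mathbf f$ performs

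$$\mathbf u\leftarrow\mathbf u+G_i(\mathbf f-A\mathbf u),\qquad i=1,\dots,J.$$

The matrix $H_i=I-G_iA$ is the $A$-orthogonal projection whose kernel consists of the vectors supported on $\Omega_i$. In particular, $AH_i=H_i^TA$. The error propagator is

$$E=H_J\cdots H_1=I-BA,\qquad B=\sum_i H_J\cdots H_{i+1}G_i . \tag{2.1}$$

Its $A$-adjoint is $E^*=H_1\cdots H_J=I-B^TA$. Define $T$ by $E^*E=I-TA$. Then

$$T=B+B^T-B^TAB=B+U,\qquad U:=B^TH_J^T\cdots H_1^T, \tag{2.2}$$

and

$$\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2=\|A\mathbf e\|_T^2 . \tag{2.3}$$

With $\Phi_i(Z):=G_i+H_iZH_i^T$, we have $H_i(I-ZA)H_i=I-\Phi_i(Z)A$, so that

$$T=\Phi_1\circ\cdots\circ\Phi_J(0). \tag{2.4}$$

If $\|E\mathbf e\|_A=\|\mathbf e\|_A$, then every $H_i$ fixes $\mathbf e$, which forces $A\mathbf e=0$. Hence $\|E\|_A<1$, $B$ is nonsingular, and $T$ is SPD. The smoother and its symmetrization are

$$M=B^{-1},\qquad \widetilde M=T^{-1}=M(M+M^T-A)^{-1}M^T\succeq A .$$

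Now split $\Omega$ into C-points and a nonempty set $\mathcal F$ of F-points. Let $S$ be extension by zero from $\mathcal F$, and write $A_s=S^TAS$. For a diagonal matrix $Y$, write $Y_s=S^TYS$. By [9, Theorem 3.1], the measure of the coarse grid is

$$\mu^\star=\lambda_{\max}\big(A_s^{-1}S^T\widetilde MS\big). \tag{2.5}$$

By *multiplicative compatible relaxation* we mean the sweep for $A_s$ with the schedule $\Omega_1\cap\mathcal F,\dots,\Omega_J\cap\mathcal F$. It requires only subdomain solves with the C-points held fixed. Its matrices carry the subscript $cr$. In general $\widetilde M_{cr}$ differs from $S^T\widetilde MS$. The choice $\mathcal F=\Omega$ gives back the original smoother.

In the proofs for H-matrices we assume that $\hat A$ is positive definite and irreducible. This loses no generality. A reducible matrix is treated block by block. If $\hat A$ is singular, we replace $A$ by $A+\varepsilon I$ and let $\varepsilon\to0$. The quantities defined above are continuous in $A$, and the diagonal matrices of Theorem 3.3 satisfy $0\preceq Y\preceq\widetilde M$, so a subsequence of them converges.

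A hat marks the matrices of the sweep for $\hat A$ with the original schedule. The following facts are classical; compare [3].

LEMMA 2.1. *Let $\hat A$ be positive definite.*

*(a) For each $X$ among $G_i,H_i,E,B,U,T$, we have $\hat X\ge0$ and $|X_{cr}|\le S^T\hat XS$. In particular, $|X|\le\hat X$.*

*(b) If $\Omega_i\subseteq\Omega_i'$ for all $i$, then $\hat B\le\hat B'$ and $\hat T\le\hat T'$. Here the sets need not cover $\Omega$.*

*Proof.* Expand the subdomain inverses in Neumann series about their diagonals. Termwise comparison gives (a) for $G_i$, and also $\hat G_i\le\hat G_i'$. The only nonzero blocks of $H_i$ are an identity block and the product of $-G_i$ with an off-diagonal block of $A$. This gives (a) for $H_i$. The remaining matrices are sums of products of these matrices and their transposes.

For (b), run both sweeps for $\hat A\mathbf u=\mathbf f\ge0$, starting from zero. The residuals $\mathbf f-\hat A\mathbf u_i=\hat H_i^T\cdots\hat H_1^T\mathbf f$ are nonnegative. By induction,

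$$\mathbf u_i\le\mathbf u_{i-1}+\hat G_i'(\mathbf f-\hat A\mathbf u_{i-1})=\hat H_i'\mathbf u_{i-1}+\hat G_i'\mathbf f\le\mathbf u_i'.$$

Thus $\hat B\le\hat B'$. The same argument for the sequence followed by its reverse gives $\hat T\le\hat T'$. □

**3. Equivalence with a Diagonal Shift.** We follow the recursion (2.4) from the inside out. One step turns a diagonal shift of $\hat A$ into a nonnegative, but no longer diagonal, perturbation. We lump this perturbation back onto the diagonal, preserving its action on one positive vector, as in diagonal compensation [1]. The point is to choose a different vector at each step, so that the lumping errors do not accumulate.

LEMMA 3.1. *Let $A$ be SPD, and let $Y\ge0$ be diagonal. For one subdomain, let $G,H,\Phi$ be defined from $A$, and let $H^Y$ be the projection defined in the same way from $A+Y$. Then $N:=H^TYH^Y$ is symmetric, and*

$$\Phi\big((A+Y)^{-1}\big)=(A+N)^{-1}. \tag{3.1}$$

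*Proof.* The projections $H$ and $H^Y$ have the same kernel, namely the range of $G$. Hence $HH^Y=H$, $H^YH=H^Y$, and $H^YG=0$. Since $AH$ and $(A+Y)H^Y$ are symmetric, it follows that

$$H^TAH^Y=AH,\qquad H^T(A+Y)H^Y=(A+Y)H^Y .$$

Therefore $N=(A+Y)H^Y-AH$, which is symmetric. Moreover $NG=0$ and $NH=N$, so $(A+N)H=(H^Y)^T(A+Y)$. We conclude that

$$(A+N)\big(G+H(A+Y)^{-1}H^T\big)=AG+(HH^Y)^T=AG+H^T=I .$$

□

The next lemma produces a diagonal upper bound from one symmetric sweep for $\hat A$: divide the residual by the iterate.

LEMMA 3.2. *Let $\hat A$ be positive definite. Let $\mathbf x\ge0$ be such that $\mathbf w=\hat T\mathbf x>0$, and define the diagonal matrix $Y$ by $Y\mathbf w=\mathbf x-\hat A\mathbf w$. Then $Y\ge0$, and for every $\mathcal F$,*

$$\widetilde M_{cr}\preceq A_s+Y_s .$$

*Proof.* Fix $t>0$. Put $\hat T_{J+1}=(\hat A+tI)^{-1}$ and $T_{cr,J+1}=(A_s+tI)^{-1}$, and let

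$$\hat T_i=\hat\Phi_i(\hat T_{i+1}),\qquad T_{cr,i}=\Phi_{cr,i}(T_{cr,i+1}).$$

We prove by downward induction on $i$ that, *for every* $\mathbf z\ge0$, there is a diagonal $X\ge0$ such that

$$\hat T_i\mathbf z=(\hat A+X)^{-1}\mathbf z,\qquad T_{cr,i}\succeq(A_s+X_s)^{-1}\ \text{ for all }\mathcal F. \tag{3.2}$$

For $i=J+1$, take $X=tI$. In the induction step we may assume $\mathbf z\ne0$, since an $X$ that works for some vector also works for zero.

Apply the hypothesis for $i+1$ to $\hat H_i^T\mathbf z\ge0$, and call the resulting matrix $X'$. Lemma 3.1, applied to $\hat A$, gives

$$\mathbf v:=\hat T_i\mathbf z=\hat G_i\mathbf z+\hat H_i(\hat A+X')^{-1}\hat H_i^T\mathbf z=(\hat A+\hat N)^{-1}\mathbf z,$$

where $\hat N=\hat H_i^TX'\hat H_i^{X'}\ge0$.

We claim that $\mathbf v>0$. By irreducibility, $\hat A^{-1}$ and $(\hat A+X')^{-1}$ have positive entries. If $\Omega_i=\Omega$, then $\mathbf v=\hat A^{-1}\mathbf z>0$. Otherwise, $\hat H_i$ fixes the $j$th column of $\hat A^{-1}$ for $j\notin\Omega_i$, and so has no zero row. Then $\hat H_i(\hat A+X')^{-1}\hat H_i^T$ has positive entries, and the claim follows.

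Define the diagonal matrix $X\ge0$ by $X\mathbf v=\hat N\mathbf v$. Then $(\hat A+X)\mathbf v=\mathbf z$, which is the first part of (3.2).

For the second part, note that $\Phi_{cr,i}$ preserves the order $\preceq$. Lemma 3.1, now applied to $A_s$, gives

$$T_{cr,i}\succeq\Phi_{cr,i}\big((A_s+X'_s)^{-1}\big)=(A_s+N_{cr})^{-1},$$

and the matrix on the right is SPD. Lemma 2.1(a), for $A$ and for $A+X'$, shows that $|N_{cr}|\le S^T\hat NS$. Hence, for every vector $\mathbf u$ on $\mathcal F$,

$$\langle N_{cr}\mathbf u,\mathbf u\rangle\le\sum_{j,k\in\mathcal F}\hat N_{jk}\,\frac12\Big(u_j^2\frac{v_k}{v_j}+u_k^2\frac{v_j}{v_k}\Big)\le\sum_{j\in\mathcal F}\frac{(\hat N\mathbf v)_j}{v_j}\,u_j^2=\langle X_s\mathbf u,\mathbf u\rangle .$$

So $A_s+N_{cr}\preceq A_s+X_s$, and the induction is complete.

Finally, take $i=1$ and $\mathbf z=\mathbf x$, and let $t\to\infty$. By (2.4), $\hat T_1\mathbf x\to\mathbf w>0$ and $T_{cr,1}\to T_{cr}$. The first part of (3.2) then shows that $X\to Y$, and the second part gives the result. □

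A suitable choice of $\mathbf x$ yields a matching lower bound.

THEOREM 3.3. *Let $A$ be an SPD H-matrix. For every schedule there is a diagonal matrix $Y\ge0$ such that, for every $\mathcal F$,*

$$Y_s\preceq\widetilde M_{cr}\preceq A_s+Y_s . \tag{3.3}$$

*In particular,*

$$Y\preceq\widetilde M\preceq A+Y\qquad\text{and}\qquad\tfrac12(A+Y)\preceq\widetilde M\preceq A+Y . \tag{3.4}$$

*If $\hat A$ is positive definite, one may take any $\mathbf w>0$ with $\hat A\mathbf w\ge0$ and define $Y$ by $Y\mathbf w=(\hat T^{-1}-\hat A)\mathbf w$. This $Y$ also satisfies*

$$\|Y^{1/2}ZY^{1/2}\|\le1\quad\text{whenever } |Z|\le\hat T . \tag{3.5}$$

*Proof.* Such a vector exists, for example $\mathbf w=\hat A^{-1}\mathbf 1$. Put $\mathbf x=\hat T^{-1}\mathbf w$. The matrix $I-\hat A\hat T$ is a product of the $\hat H_i^T$, so it is nonnegative. It is similar to $I-\hat T\hat A$, so its spectral radius is less than one. Therefore

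$$\mathbf x=\sum_{k\ge0}(I-\hat A\hat T)^k\hat A\mathbf w\ge0 .$$

Lemma 3.2 now gives $Y\ge0$ and the upper bound in (3.3).

Next,

$$\hat TY\mathbf w=\mathbf w-\hat T\hat A\mathbf w\le\mathbf w .$$

Since $\hat TY\ge0$ and $\mathbf w>0$, we get $\|Y^{1/2}\hat TY^{1/2}\|=\rho(\hat TY)\le1$. This proves (3.5). By Lemma 2.1(a), we may take $Z=ST_{cr}S^T$ there, which gives $Y_s\preceq T_{cr}^{-1}$. This is the lower bound in (3.3).

For (3.4), take $\mathcal F=\Omega$ and recall that $A\preceq\widetilde M$. □

REMARK 3.1. For an M-matrix with nonnegative row sums, take $\mathbf w=\mathbf 1$. Then $Y$ holds the row sums of $\widetilde M-A$.

REMARK 3.2. For a projection $Q$ onto the range of interpolation, the measure in [9, (2.5)] is $\|(I-Q)\mathbf e\|_{\widetilde M}^2/\|\mathbf e\|_A^2$. By (3.4), it is within a factor of two of

$$\frac{\|(I-Q)\mathbf e\|_Y^2}{\|\mathbf e\|_A^2}+\frac{\|(I-Q)\mathbf e\|_A^2}{\|\mathbf e\|_A^2}.$$

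The first term is a pointwise measure with weights $Y$. The second is the energy stability condition **C2** of [9], which does not involve the smoother. Up to this factor, the schedule enters the measure only through $n$ nonnegative numbers.

**4. Compatible Relaxation.** Because one matrix $Y$ serves both the smoother and its compatible version, the convergence rate of the latter estimates $\mu^\star$ from both sides.

THEOREM 4.1. *Let $A$ be an SPD H-matrix. For every schedule and every $\mathcal F$, with $\rho_{cr}=\|E_{cr}\|_{A_s}$,*

$$\Big|\,\mu^\star-\frac1{1-\rho_{cr}^2}\,\Big|\le1 . \tag{4.1}$$

*Proof.* By (2.3), we have $(1-\rho_{cr}^2)^{-1}=\lambda_{\max}(A_s^{-1}\widetilde M_{cr})$. By Theorem 3.3, both $\widetilde M_{cr}$ and $S^T\widetilde MS$ lie between $Y_s$ and $A_s+Y_s$. So both numbers compared in (4.1) lie in $[\lambda,\lambda+1]$, where $\lambda=\lambda_{\max}(A_s^{-1}Y_s)$. □

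**4.1. Asymptotic Rates and Habituated Relaxation.** In practice one observes a spectral radius rather than a norm. One may also prefer *habituated* compatible relaxation, which applies the full smoother and then resets the C-points. Its error propagator is $S^TES$. For M-matrices, both spectral radii bound $\mu^\star$. We use a standard comparison argument for nonnegative splittings; compare [16].

LEMMA 4.2. *Let $A$ be an SPD M-matrix. If $B_0\le T_{cr}$ and $I-B_0A_s\ge0$, then $\rho_{cr}^2\le\rho(I-B_0A_s)$.*

*Proof.* The nonnegative matrix $I-A_sT_{cr}$ has spectral radius $\rho_{cr}^2$ and a corresponding eigenvector $\mathbf r\ge0$. Then $\mathbf v=A_s^{-1}\mathbf r$ is nonnegative and nonzero, and

$$(I-B_0A_s)\mathbf v\ge\mathbf v-T_{cr}\mathbf r=\rho_{cr}^2\mathbf v .$$

The result follows from the Perron–Frobenius theory. □

THEOREM 4.3. *Let $A$ be an SPD M-matrix. For every schedule and every $\mathcal F$,*

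$$\frac{\rho(E_{cr})^2}{1-\rho(E_{cr})^2}\le\mu^\star\le1+\frac1{1-\rho(E_{cr})}\le1+\frac1{1-\rho(S^TES)} . \tag{4.2}$$

*Proof.* We have $B_{cr}\le T_{cr}$ by (2.2) and Lemma 2.1(a). Lemma 4.2 therefore gives $\rho_{cr}^2\le\rho(E_{cr})\le\rho_{cr}$. Also $0\le E_{cr}\le S^TES$ and $E\ge0$, so $\rho(E_{cr})\le\rho(S^TES)\le\rho(E)<1$. Now apply (4.1). □

For comparison, the bound in [9, (5.19)], stated for general SPD $A$ and $M$, is

$$\mu^\star\le\frac{2}{(2-\omega)(1-\gamma^2)(1-\rho_h)^2},\qquad\rho_h=\|S^TES\|_{A_s}. \tag{4.3}$$

Here $\gamma$ is the cosine of the angle, in the $M$-inner product, between the spaces of vectors supported on F-points and on C-points. The bound (4.2) has neither $\omega$, $\gamma$, nor the square, and it allows nonsymmetric sweeps.

**5. The Constants $\omega$ and $\Delta$.** Following [9], let $\omega=\lambda_{\max}(\sigma(M)^{-1}A)$, and let $\Delta$ be the least constant such that

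$$\langle M\mathbf v,\mathbf w\rangle\le\Delta\|\mathbf v\|_{\sigma(M)}\|\mathbf w\|_{\sigma(M)}\quad\text{for all }\mathbf v,\mathbf w .$$

The theory there needs $\Delta$ to be bounded and $\omega$ to stay away from two. In our setting both requirements always hold.

THEOREM 5.1. *Let $A$ be an SPD H-matrix. For every schedule, $\omega\le17/11$ and $\Delta\le4$.*

*Proof.* Substituting $B\mathbf r$ and $B^T\mathbf r$ in $A\preceq\omega\,\sigma(M)$ gives

$$\|B\mathbf r\|_A^2\le\omega\langle B\mathbf r,\mathbf r\rangle,\qquad\|B^T\mathbf r\|_A^2\le\omega\langle B\mathbf r,\mathbf r\rangle, \tag{5.1}$$

and $\omega$ is the best constant. Since $2\langle B\mathbf r,\mathbf r\rangle=\|\mathbf r\|_T^2+\|B\mathbf r\|_A^2$, we have $\omega<2$ and

$$\frac{\omega}{2-\omega}=\max_{\mathbf r\ne0}\frac{\|B\mathbf r\|_A^2}{\|\mathbf r\|_T^2}. \tag{5.2}$$

With $\mathbf r=A\mathbf e$, the first inequality in (5.1) says that $\|BA-\frac\omega2I\|_A\le\frac\omega2$. The same bound holds for the $A$-adjoint $B^TA$. Hence, with $W:=B-B^T$,

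$$\|BA\|_A\le\omega,\qquad\|WA\|_A\le\omega . \tag{5.3}$$

From (2.2) and the symmetry of $T$,

$$2B^TAB=B+B^T-U-U^T,\qquad 2W=B-B^T-U+U^T .$$

Since $\hat B+\hat U=\hat T$, Lemma 2.1(a) shows that $|B|$, $|B^TAB|$, and $|W|$ are all at most $\hat T$. Thus (3.5) applies to these three matrices. Together with (5.1), it gives

$$\|BY\mathbf u\|_A\le\|\mathbf u\|_Y,\qquad\|B^TY\mathbf u\|_A\le\sqrt\omega\,\|\mathbf u\|_Y,\qquad|\langle WY\mathbf u,Y\mathbf u'\rangle|\le\|\mathbf u\|_Y\|\mathbf u'\|_Y . \tag{5.4}$$

Given $\mathbf r$, write $\mathbf r=(A+Y)\mathbf u$. By (3.4),

$$\|\mathbf u\|_A^2+\|\mathbf u\|_Y^2=\langle(A+Y)^{-1}\mathbf r,\mathbf r\rangle\le\|\mathbf r\|_T^2 . \tag{5.5}$$

It follows from (5.3)–(5.5) that

$$\|B\mathbf r\|_A\le\omega\|\mathbf u\|_A+\|\mathbf u\|_Y\le\sqrt{1+\omega^2}\,\|\mathbf r\|_T .$$

By (5.2), $\omega\le(2-\omega)(1+\omega^2)$, that is,

$$\omega^3-2\omega^2+2\omega-2\le0 .$$

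This cubic is increasing and takes the value $7/1331$ at $17/11$. Hence $\omega\le17/11$.

Now let also $\mathbf r'=(A+Y)\mathbf u'$. Expanding, and using (5.3), (5.4), and $W^T=-W$, we find

$$|\langle W\mathbf r,\mathbf r'\rangle|\le\begin{bmatrix}\|\mathbf u\|_A&\|\mathbf u\|_Y\end{bmatrix}\begin{bmatrix}\omega&1+\sqrt\omega\\1+\sqrt\omega&1\end{bmatrix}\begin{bmatrix}\|\mathbf u'\|_A\\\|\mathbf u'\|_Y\end{bmatrix}.$$

The row sums of the middle matrix are less than $3.8$, so by (5.5) the right-hand side is at most $3.8\,\|\mathbf r\|_T\|\mathbf r'\|_T$. Now $T\preceq2\sigma(B)$ and $B=\sigma(B)+W/2$. Therefore $\sigma(B)^{-1/2}B\,\sigma(B)^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $3.8$. Its norm is at most $(1+3.8^2)^{1/2}<4$. This norm equals $\Delta$, as one sees by putting $\mathbf v=B\mathbf r$ and $\mathbf w=B\mathbf r'$ in the definition. □

COROLLARY 5.2. *Let $A$ be an SPD H-matrix, and let $E=H_J\cdots H_1$ for arbitrary subsets $\Omega_1,\dots,\Omega_J$. Then, for all $\mathbf e$,*

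$$\|\mathbf e-E\mathbf e\|_A^2\le\tfrac{17}5\big(\|\mathbf e\|_A^2-\|E\mathbf e\|_A^2\big).$$

*Proof.* If the sets cover $\Omega$, combine Theorem 5.1 with (5.2) and (2.3). Otherwise, let $\mathcal F$ be their union, which we may assume nonempty. Then $E$ fixes the $A$-orthogonal complement of $\mathrm{range}(S)$, and $ES=SE_{cr}$. So the result follows from the covering case for the H-matrix $A_s$. □

**6. Changing the Relaxation.** An alternative to adding C-points is to strengthen the smoother. For M-matrices, Lemma 2.1(b) says that more relaxation is better entrywise, in the spirit of the censoring inequality of Peres and Winkler [15]. After a coarse-grid correction, however, the error has no sign. Theorem 3.3 converts the entrywise comparison into one that holds for every coarse space.

Let $Q_A$ be the $A$-orthogonal projection onto a proper subspace of $\mathbb R^n$, and define the two-grid constant $K$ by $\|E(I-Q_A)\|_A^2=1-1/K$. By (2.3),

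$$\frac1K=\min_{Q_A\mathbf e=0,\ \mathbf e\ne0}\frac{\|A\mathbf e\|_T^2}{\|\mathbf e\|_A^2}. \tag{6.1}$$

For a recent two-grid analysis of overlapping smoothers with a specific spectral coarse space, see [13].

THEOREM 6.1. *Let $A$ be an SPD H-matrix, and consider two schedules, the second marked by a prime.*

*(a) If the second is obtained from the first by enlarging sets and inserting new sets anywhere, then $\widetilde M'\preceq\widetilde M+A$. Hence $\mu^\star$ increases by at most one for every $\mathcal F$, and $K'\le2K$ for every coarse space.*

*(b) If the second is the first in reverse order, then $\frac14\widetilde M\preceq\widetilde M'\preceq4\widetilde M$.*

*(c) If the second is the first repeated $\nu$ times, then $\widetilde M'\preceq\frac{22}5\big(A+\nu^{-1}\widetilde M\big)$.*

*Proof.* For (a), insert empty sets in the first schedule so that $\Omega_i\subseteq\Omega_i'$. By Lemma 2.1, $|T|\le\hat T\le\hat T'$. So (3.5), for the second schedule, gives $Y'\preceq\widetilde M$. Therefore

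$$\widetilde M'\preceq A+Y'\preceq A+\widetilde M\preceq2\widetilde M .$$

The remaining claims follow from (2.5) and (6.1).

For (b), we have $I-T'A=EE^*$. Consider a third schedule, consisting of the reversed one followed by the original one. It satisfies $I-T''A=(EE^*)^2$, and hence $T''\preceq2T'$. By (a), $T''\succeq T/2$. So $T'\succeq T/4$, and the other inequality follows by exchanging the two schedules.

For (c), fix $\mathbf e$ and let $\delta=\|A\mathbf e\|_{T'}^2=\|\mathbf e\|_A^2-\|E^\nu\mathbf e\|_A^2$. By (2.3), some $k$ with $0\le k<\nu$ satisfies $\|AE^k\mathbf e\|_T^2\le\delta/\nu$. Corollary 5.2 gives $\|\mathbf e-E^k\mathbf e\|_A^2\le\frac{17}5\delta$. Thus, for every $\mathbf v$,

$$\langle A\mathbf e,\mathbf v\rangle\le\sqrt\delta\,\Big(\sqrt{\tfrac{17}5}\,\|\mathbf v\|_A+\nu^{-1/2}\|\mathbf v\|_{\widetilde M}\Big).$$

Choose $A\mathbf e=\widetilde M'\mathbf v$, so that $\delta=\langle A\mathbf e,\mathbf v\rangle=\|\mathbf v\|_{\widetilde M'}^2$, and apply the Cauchy–Schwarz inequality. □

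**7. Examples.** The first example applies the theory to anisotropic diffusion. The other two test the constants and the hypothesis on $A$.

**7.1. Line Relaxation for Anisotropic Diffusion.** Consider $-\epsilon u_{xx}-u_{yy}$ on the unit square, with $0<\epsilon\le1$, Dirichlet conditions, mesh size $h=2^{-\ell}\le1/4$, and standard coarsening. The five-point matrix has horizontal couplings $-\epsilon$ and vertical couplings $-1$. Let $D$ be its block diagonal part for the vertical lines, and let $B_0=(S^TDS)^{-1}$. It is shown in [9, Section 6.1] that $\rho(I-B_0A_s)\le1/\sqrt3$.

Take any schedule in which each vertical line is contained in some set. This includes alternating line relaxation and overlapping vertical strips, in any order. Lemma 2.1(b), applied to $A_s$ one line at a time, gives $B_0\le B_{cr}\le T_{cr}$. By Lemma 4.2 and Theorem 4.1,

$$\mu^\star\le1+\frac1{1-1/\sqrt3}<3.37$$

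for all these smoothers, independently of $\epsilon$ and $h$.

No uniform bound can be obtained from (4.3). Write $A=D+L+L^T$, with the lines ordered from left to right. Since $D\succeq2\epsilon I$ and $\|L\|\le\epsilon$, the symmetric line Gauss–Seidel smoother $M=A+LD^{-1}L^T$ satisfies $A\preceq M\preceq A+\frac\epsilon2I$. Let $\mathbf v$ equal $\sin\pi y$ on one vertical line through C-points, and zero elsewhere. Then

$$\|\mathbf v\|_M^2\le\big(\tfrac52\epsilon+\pi^2h^2\big)\|\mathbf v\|^2,\qquad\|SS^T\mathbf v\|_M^2\ge\|\mathbf v\|^2 .$$

Because $(1-\gamma^2)\|SS^T\mathbf v\|_M^2\le\|\mathbf v\|_M^2$, we get $1-\gamma^2\le\frac52\epsilon+\pi^2h^2$.

**7.2. Sharpness.** Let $\Pi=\mathbf 1\mathbf 1^T/m$ with $m\ge2$, let $0<c<1$, and consider the M-matrix

$$A=\begin{bmatrix}I&-c\Pi\\-c\Pi&I\end{bmatrix}.$$

Relax the first block and then the second. Here $M+M^T-A=I$, so $\widetilde M=MM^T$. Its second diagonal block is $I+c^2\Pi$.

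Suppose that $\alpha(A+Y)\preceq\widetilde M\preceq\beta(A+Y)$ for some diagonal $Y$ and $\alpha,\beta>0$. Restricting to the second block and averaging over its permutations gives $\alpha dI\preceq I+c^2\Pi\preceq\beta dI$ for a scalar $d$. Hence $\beta/\alpha\ge1+c^2$. Next, let $\mathcal F$ be the second block. Then $\rho_{cr}=0$ and $\mu^\star=1+c^2$.

Letting $c\to1$, we see that neither the factor two in (3.4) nor the constant one in (4.1) can be lowered. In this example $\omega/(2-\omega)=\lambda_{\max}(A)=1+c$. So the best universal bound for $\omega$ lies between $4/3$ and $17/11$. We have not determined it, nor the best bound for $\Delta$.

**7.3. General SPD Matrices.** Let $A=\frac12(I+\mathbf 1\mathbf 1^T)$ have order $m\ge2$, and use point Gauss–Seidel. Again $\widetilde M=MM^T$. If $\mathcal F$ consists of the last point, then

$$\rho_{cr}=0,\qquad\mu^\star=\frac{m+3}4,\qquad\frac\omega{2-\omega}=\frac{m+1}2 . \tag{7.1}$$

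So Theorems 4.1 and 5.1 fail for large $m$.

To see that (3.4) fails as well, let $\mathbf p$ be the last coordinate vector and $\mathbf q$ the difference of the last two. Then $\|\mathbf p\|_{A+Y}\le\|\mathbf q\|_{A+Y}$ for every diagonal $Y\ge0$, while $\|\mathbf p\|_{\widetilde M}^2=(m+3)/4$ and $\|\mathbf q\|_{\widetilde M}^2=5/4$. Thus no such shift of $A$ is within a factor smaller than $(m+3)/5$ of $\widetilde M$.

The SPD H-matrices are exactly the SPD matrices whose quadratic form is a sum of squares with at most two unknowns in each [5]. Three unknowns already allow (7.1). With $z_0=z_m=0$, consider the pentadiagonal SPD matrix of the form

$$\frac12\sum_{i=1}^mu_i^2+\frac m2\sum_{i=1}^m(z_i-z_{i-1}-u_i)^2 ,$$

with the unknowns ordered $u_1,z_1,u_2,\dots,u_m$. Its Schur complement on the unknowns $u_i$ is $\frac12(I+\mathbf 1\mathbf 1^T)$. Let $\Omega_i$ consist of $u_i$ and all the $z_j$, and let $\mathcal F=\Omega_m$. The sweep annihilates the vectors supported on the $z_j$, and acts on their $A$-orthogonal complement as Gauss–Seidel for the Schur complement. Hence (7.1) holds for this matrix too.
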